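\documentclass[12pt,journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\defeq}{\triangleq}

\begin{document}

\title{A Short Proof of the Approximate Optimality of\\
Two-Layer Hierarchical Coded Caching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a two-layer caching network, a server reaches its users through
mirrors, and both mirrors and users have memory. Karamchandani, Niesen,
Maddah-Ali, and Diggavi showed that, when there are at least as many
files as users, a combination of two coded caching schemes minimizes the
rates of both layers at once, up to a multiplicative constant $1/60$ and
an additive constant $16$. For the first layer alone, their proof
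examines twelve ranges of the memory sizes.

We give a short, self-contained proof for the same family of schemes and
under the same assumption, with constants $1/13$ and $1/2$. The memory
sizes are not divided into ranges. Splitting each user cache in half
settles the second layer, however the files are split. For the first
layer, the better of two file splits has a rate bounded by a minimum of
three terms, and this minimum specifies a single cut that matches it.
\end{abstract}

\section{Introduction}
\label{Sec:Intro}

Caches allow a network to move data toward its users before their
requests are known. Maddah-Ali and Niesen~\cite{MN14,MN15} discovered
that the stored data is also valuable as side information, since it lets
one coded broadcast serve several users who want different files. For a
single layer of caches, they proved that such \emph{coded caching} is
optimal within a constant factor.

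Karamchandani, Niesen, Maddah-Ali, and Diggavi~\cite{KNMD} added a layer
of mirrors between the server and the users. They combined two basic
schemes, using a parameter $\alpha$ to split the files and a parameter
$\beta$ to split the user caches. Their main theorem states that, with at
least as many files as users, this family attains the feasible rate
region within a constant multiplicative and additive gap. Moreover, one
member of the family is nearly optimal in both layers.

The difficult part of that proof is the comparison of the achievable
rates with cut-set bounds. In~\cite{KNMD}, the parameters are chosen
separately in three regimes of the memory sizes. The comparison then
takes twelve cases for the first layer and two for the second, and
networks with fewer than four mirrors or four users per mirror need a
separate reduction. Zhang \emph{et al.}~\cite{Zhang} improved the scheme
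and obtained the constants $1/48$ and $4$ for it, using four candidate
parameter pairs and four subregions of the memory sizes. Further work on
this network treats transmission delay~\cite{WWCC}, centralized
placement~\cite{KWC}, and coded placement~\cite{PRR}.

In this work, we prove the theorem of~\cite{KNMD} without any division
into regimes. The proof rests on three observations. First, with
$\beta=1/2$ the second layer is nearly optimal for \emph{every} $\alpha$,
so $\alpha$ can be chosen for the first layer alone. Second, two values
of $\alpha$ suffice. The better one has rate at most $(1-p)u$, where $p$
is the fraction of the library that fits in a mirror and $u$ is a minimum
of three terms. Third, these three terms are just what a cut around
$\lfloor u/6\rfloor$ users requires. One ensures that there are enough
users, one limits the memory of their mirrors, and one limits the memory
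of their own caches.

The ingredients are known. The schemes are those of~\cite{MN15,KNMD}.
The candidates in~\cite{Zhang} already include $(\alpha,\beta)=(1,1)$ in
one region and $(p,1/2)$ in another, and that paper also selects the
candidate with the smallest first-layer rate. Our lower bound is the
cut-set bound of~\cite{MN14,KNMD}, in the averaged form given for one
layer by Wang, Saeedi Bidokhti, and Wigger~\cite{WBW}. Our contribution
is the uniform comparison of the upper and lower bounds. We reprove the
ingredients, so that only basic properties of entropy and Fano's
inequality~\cite{CT} are assumed.

Section~\ref{Sec:Setting} fixes the model, and Section~\ref{Sec:Prelim}
reviews the single-layer scheme. The theorem is stated in
Section~\ref{Sec:Results}. Section~\ref{Sec:Schemes} describes the
two-layer schemes and bounds their rates, and Section~\ref{Sec:Proof}
assembles the proof. Appendix~\ref{App:Lower} derives the cut-set bound,
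and Appendix~\ref{App:Gap} evaluates it once for each layer.

\section{Problem Setting}
\label{Sec:Setting}

We use the model of~\cite{KNMD}. A server holds $N$ independent files
$W_1,\dots,W_N$, each uniform on $\{0,1\}^F$. It broadcasts without error
to $K_1$ mirrors, and each mirror broadcasts without error to its own
$K_2$ users. A mirror can store $M_1F$ bits and a user $M_2F$ bits. As
in~\cite{KNMD}, we assume $N\ge K_1K_2$.

In the \emph{placement phase}, the memories are filled with arbitrary
functions of the files. In the \emph{delivery phase}, every user requests
a file, and the matrix $\bm D$ of requests is revealed to all nodes. The
server sends a message $X^{\bm D}$ of at most $R_1F$ bits. From this
message and its memory, mirror $i$ forms a message $Y_i^{\bm D}$ of at
most $R_2F$ bits. Each of its users then decodes from $Y_i^{\bm D}$ and
its own cache. All steps may depend on a common random seed that is
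independent of the files.

The pair $(R_1,R_2)$ is \emph{feasible} if, for every $\varepsilon>0$ and
all large $F$, there is a scheme under which, for every $\bm D$, all
users decode correctly with probability at least $1-\varepsilon$.

\begin{definition}
The \emph{feasible rate region} $\mc R^\star(M_1,M_2)$ is the closure of
the set of feasible pairs.
\end{definition}

We write $O(1)$ for a number of bits that stays bounded as
$F\to\infty$. Because of the closure, sending $O(1)$ extra bits does not
affect membership in $\mc R^\star(M_1,M_2)$.

\section{Preliminaries}
\label{Sec:Prelim}

The rate of single-layer coded caching with $K$ receivers, each storing a
fraction $x$ of the library, is
\[
    r(x,K)\defeq\frac{1-x}{x}\bigl(1-(1-x)^K\bigr),\qquad 0<x<1,
\]
with $r(0,K)\defeq K$ and $r(x,K)\defeq0$ for $x\ge1$. Since
$1-(1-x)^K\le\min\{Kx,1\}$ on $[0,1]$, we have
\begin{equation}
    \label{Eqn:rBound}
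    r(x,K)\le\max\{1-x,0\}\cdot\min\{K,1/x\}
    \qquad\text{for all }x\ge0.
\end{equation}
Here and below, a fraction with denominator zero is read as $+\infty$.

The next lemma is due to Maddah-Ali and Niesen~\cite{MN15}; for subsets
of receivers, see Section~V-A there. We use pieces of fixed length in
place of their random placement.

\begin{lemma}
\label{Lem:Base}
Suppose that each of $K$ receivers can store $xNF$ bits. There is a
placement and, for any requests $d_1,\dots,d_K$, a collection of packets
computed from the requested files alone, with the following property. For
every nonempty set $\mc T$ of receivers, a subcollection of total length
at most $r(x,|\mc T|)F+O(1)$ allows each receiver in $\mc T$ to decode
its file.
\end{lemma}

\begin{IEEEproof}
For $x=0$ the packets are the requested files, and for $x\ge1$ no packets
are needed. For $0<x<1$, let $\pi(\mc S)=x^{|\mc S|}(1-x)^{K-|\mc S|}$ be
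the law of a random set $\mc S$ that contains each receiver independently
with probability $x$. Cut each file $W_n$ into pieces $W_{n,\mc S}$ of
length $\pi(\mc S)F$. Receiver $k$ stores the pieces with $k\in\mc S$,
which form a fraction $x$ of the library. For nonempty $\mc S$, define the
packet
\[
    P_{\mc S}=\bigoplus_{k\in\mc S}W_{d_k,\mc S\setminus\{k\}},
    \qquad\text{of length }\frac{1-x}{x}\,\pi(\mc S)F.
\]
Receiver $k$ obtains a missing piece $W_{d_k,\mc S}$ from
$P_{\mc S\cup\{k\}}$, because it stores all other terms of that sum.
Hence the packets $P_{\mc S}$ with $\mc S\cap\mc T\ne\emptyset$ suffice
for $\mc T$. These sets $\mc S$ have total probability
$1-(1-x)^{|\mc T|}$, which gives the length $r(x,|\mc T|)F$.

To make the lengths integers, round them down for $\mc S\neq\emptyset$
and put the $O(1)$ spare bits in $W_{n,\emptyset}$. This piece is never
stored and is sent uncoded.
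\end{IEEEproof}

\section{Main Results}
\label{Sec:Results}

For $\alpha,\beta\in[0,1]$, the scheme of~\cite{KNMD} has the rates
\begin{subequations}
\label{Eqn:Rates}
\begin{align}
    \label{Eqn:Rates1}
    R_1(\alpha,\beta)&\defeq
    \alpha K_2\, r\Bigl(\frac{M_1}{\alpha N},K_1\Bigr)
    +(1-\alpha)\, r\Bigl(\frac{(1-\beta)M_2}{(1-\alpha)N},K_1K_2\Bigr),\\
    \label{Eqn:Rates2}
    R_2(\alpha,\beta)&\defeq
    \alpha\, r\Bigl(\frac{\beta M_2}{\alpha N},K_2\Bigr)
    +(1-\alpha)\, r\Bigl(\frac{(1-\beta)M_2}{(1-\alpha)N},K_2\Bigr),
\end{align}
\end{subequations}
where a term of weight zero is omitted.

\begin{definition}
The region of this family of schemes is
\[
    \mc R_C(M_1,M_2)\defeq
    \bigl\{\bigl(R_1(\alpha,\beta),R_2(\alpha,\beta)\bigr):
    \alpha,\beta\in[0,1]\bigr\}+[0,\infty)^2.
\]
\end{definition}

We compare both $\mc R_C$ and $\mc R^\star$ with one explicit point
$(\rho_1,\rho_2)$. Put $p\defeq\min\{M_1/N,1\}$ and $q\defeq M_2/N$, and
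let
\begin{equation}
    \label{Eqn:Rho}
    u\defeq\min\Bigl\{K_1K_2,\ \frac{K_2}{p},\ \frac{2(1-p)}{q}\Bigr\},
    \qquad
    \rho_1\defeq(1-p)u,
    \qquad
    \rho_2\defeq\min\Bigl\{K_2,\ \frac2q\Bigr\}.
\end{equation}

\begin{theorem}
\label{Thm:Main}
For all $K_1,K_2\ge1$, $N\ge K_1K_2$, and $M_1,M_2\ge0$,
\[
    \mc R_C(M_1,M_2)\subseteq\mc R^\star(M_1,M_2)
    \subseteq\tfrac1{13}\cdot\mc R_C(M_1,M_2)-\tfrac12,
\]
where $\frac12$ is subtracted from both coordinates. Moreover, for
$\beta^\star=1/2$ and some $\alpha^\star\in\{p,1\}$,
\begin{equation}
    \label{Eqn:Upper}
    R_1(\alpha^\star,\beta^\star)\le\rho_1,
    \qquad
    R_2(\alpha^\star,\beta^\star)\le\rho_2,
\end{equation}
while every $(R_1,R_2)\in\mc R^\star(M_1,M_2)$ satisfies
\begin{equation}
    \label{Eqn:Lower}
    R_1\ge\frac{\rho_1}{13}-\frac12,
    \qquad
    R_2\ge\frac{\rho_2}{8}-\frac12.
\end{equation}
\end{theorem}

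The two inclusions are \cite[Theorem~1]{KNMD}, with $1/13$ and $1/2$ in
place of the constants $1/60$ and $16$ obtained there. Inequalities
\eqref{Eqn:Upper} and \eqref{Eqn:Lower} give the stronger conclusion
of~\cite{KNMD} that a single parameter pair nearly minimizes both rates.
Our pair differs from the one chosen there.

The two values of $\alpha^\star$ correspond to two uses of the mirrors.
With $\alpha=1$, the server codes across the mirrors. With $\alpha=p$,
all mirrors store the same part of each file, and the server delivers the
rest by coding across the users. Neither value is enough on its own.

\begin{example}
Let $p=1/2$ and $\beta=1/2$. The choice $\alpha=1$ gives a first-layer
rate between $K_2/2$ and $K_2$, whatever the value of $q$. The choice
$\alpha=p$ gives $K_1K_2/2$ when $q=0$, and at most $1/2$ when $q=1/2$.
Each choice can therefore beat the other by an unbounded factor.
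\end{example}

\section{Caching Schemes}
\label{Sec:Schemes}

We first derive the schemes of~\cite{KNMD} from Lemma~\ref{Lem:Base}. We
then choose the parameters and prove~\eqref{Eqn:Upper}.

\subsection{Caching Scheme A}

Apply the placement of Lemma~\ref{Lem:Base} to the $K_1$ mirrors, and
separately to the $K_2$ users of each mirror. The server performs $K_2$
deliveries. In the $j$th, each mirror decodes the file requested by its
$j$th user. A mirror then knows all files requested by its users, so it
can compute and send their packets. The rates of the two layers are
$K_2\,r(M_1/N,K_1)$ and $r(M_2/N,K_2)$.

\subsection{Caching Scheme B}

Apply Lemma~\ref{Lem:Base} to all $K_1K_2$ users together. The server
sends the packets for all users. Each mirror forwards those needed by the
set $\mc T$ of its own users, which requires no mirror memory. The rates
are $r(M_2/N,K_1K_2)$ and $r(M_2/N,K_2)$.

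\subsection{Generalized Caching Scheme}
\label{Sec:General}

Run scheme A on the first $\lfloor\alpha F\rfloor$ bits of each file,
using the whole mirror memory and a fraction $\beta$ of each user cache.
Run scheme B on the last $\lfloor(1-\alpha)F\rfloor$ bits, using the rest
of each user cache. At most one bit per file is left over, and it is sent
uncoded on request. Scheme A sees the memory fractions $M_1/(\alpha N)$
and $\beta M_2/(\alpha N)$, and scheme B sees
$(1-\beta)M_2/((1-\alpha)N)$. Adding their rates with weights $\alpha$
and $1-\alpha$ gives~\eqref{Eqn:Rates}.

\subsection{Choice of $\alpha^\star,\beta^\star$ and Achievable Rates}
\label{Sec:Choice}

Set $\beta^\star=1/2$. In both terms of~\eqref{Eqn:Rates2}, the first
argument of $r$ is then at least $q/2$. By~\eqref{Eqn:rBound},
\[
    R_2(\alpha,1/2)\le\min\{K_2,2/q\}=\rho_2
    \qquad\text{for every }\alpha\in[0,1].
\]
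In~\eqref{Eqn:Rates1}, the second term vanishes at $\alpha=1$ and the
first term vanishes at $\alpha=p$. Again by~\eqref{Eqn:rBound},
\[
    R_1(1,1/2)\le(1-p)\min\Bigl\{K_1K_2,\frac{K_2}{p}\Bigr\},
    \qquad
    R_1(p,1/2)\le\frac{2(1-p)^2}{q}.
\]
The smaller of these two bounds is $\rho_1$. Taking
$\alpha^\star\in\{p,1\}$ to be a value with the smaller bound
proves~\eqref{Eqn:Upper}.

\section{Proof of Theorem~\ref{Thm:Main}}
\label{Sec:Proof}

\subsection{Proof of $\mc R_C(M_1,M_2)\subseteq\mc R^\star(M_1,M_2)$}

For any $\alpha,\beta\in[0,1]$ and any requests, the scheme of
Section~\ref{Sec:General} delivers all files without error. Its messages
in layer $i$ have at most $R_i(\alpha,\beta)F+O(1)$ bits. Hence the pair
\eqref{Eqn:Rates}, and every coordinatewise larger pair, lies in
$\mc R^\star(M_1,M_2)$. \hfill\IEEEQED

\subsection{Proof of
$\mc R^\star(M_1,M_2)\subseteq\frac1{13}\cdot\mc R_C(M_1,M_2)-\frac12$}

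Let $(R_1,R_2)\in\mc R^\star(M_1,M_2)$. The upper bounds
\eqref{Eqn:Upper} were proved in Section~\ref{Sec:Choice}, and the lower
bounds \eqref{Eqn:Lower} are proved in Appendix~\ref{App:Gap}. Together
they give
\[
    13\bigl(R_i+\tfrac12\bigr)\ge\rho_i\ge R_i(\alpha^\star,\beta^\star),
    \qquad i=1,2.
\]
Thus $13\,(R_1+\frac12,R_2+\frac12)\in\mc R_C(M_1,M_2)$, as required.
\hfill\IEEEQED

\appendices

\section{Lower Bounds}
\label{App:Lower}

Inequality \eqref{Eqn:Cut2} below is the single-layer bound in
\cite[Theorem~1]{WBW}, which is derived there from Han's inequality. The
same reasoning gives~\eqref{Eqn:Cut1}. We use directly the chain-rule
step from the standard proofs of Han's and Shearer's inequalities.

\begin{lemma}
\label{Lem:Cut}
Let $N\ge K_1K_2$ and $(R_1,R_2)\in\mc R^\star(M_1,M_2)$. For
integers~$s$,
\begin{subequations}
\begin{alignat}{2}
    \label{Eqn:Cut1}
    R_1&\ge s\bigl(1-\lceil s/K_2\rceil\,p-sq\bigr)
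    &\qquad&\text{if }0\le s\le K_1K_2,\\
    \label{Eqn:Cut2}
    R_2&\ge s(1-sq)
    &&\text{if }0\le s\le K_2.
\end{alignat}
\end{subequations}
\end{lemma}

\begin{IEEEproof}
Both inequalities are preserved under limits, so we may take $(R_1,R_2)$
feasible. Fix a scheme with error probability at most $\varepsilon$.

For~\eqref{Eqn:Cut1}, we may assume $s\ge1$ and $M_1\le N$, since
otherwise the right side is not positive. Choose $s$ users attached to
$\lceil s/K_2\rceil$ mirrors. These users and mirrors store at most
$\mu NF$ bits in total, where $\mu=\lceil s/K_2\rceil p+sq$. Let $Z$
consist of their stored contents and the random seed, and put
\[
    h_n\defeq H(W_n\mid Z,W_1,\dots,W_{n-1}).
\]
The seed is independent of the files, so
$\sum_n h_n=H(W_1,\dots,W_N\mid Z)\ge(1-\mu)NF$.

Let $\mc A$ be a set of $s\le N$ indices with the largest values of
$h_n$. Fix a request matrix $\bm D$ in which the chosen users request the
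$s$ files $W_{\mc A}=(W_n)_{n\in\mc A}$. Then
\[
    s(1-\mu)F
    \overset{(a)}{\le}\sum_{n\in\mc A}h_n
    \overset{(b)}{\le}H(W_{\mc A}\mid Z)
    \le H(X^{\bm D})+H(W_{\mc A}\mid X^{\bm D},Z)
    \overset{(c)}{\le}R_1F+1+\varepsilon sF.
\]
Here $(a)$ holds by the choice of $\mc A$, and $(b)$ follows from the
chain rule because conditioning does not increase entropy. Step $(c)$ is
Fano's inequality, since $X^{\bm D}$ and $Z$ determine the messages of
the chosen mirrors and hence the outputs of the chosen users. Dividing by
$F$ and letting $F\to\infty$ and then $\varepsilon\to0$
proves~\eqref{Eqn:Cut1}.

For~\eqref{Eqn:Cut2}, choose $s$ users of mirror one, and let $Z$ consist
of their caches and the seed. The same argument applies with $\mu=sq$ and
with $Y_1^{\bm D}$ in place of $X^{\bm D}$.
\end{IEEEproof}

\section{Gap Between the Achievable Rates and the Lower Bounds}
\label{App:Gap}

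We prove~\eqref{Eqn:Lower} by applying Lemma~\ref{Lem:Cut} with one value
of $s$ for each layer.

\subsection{Rate $R_1$}

Take $s=\lfloor u/6\rfloor$. We claim that
\begin{equation}
    \label{Eqn:Claim}
    R_1\ge\tfrac7{15}(1-p)s.
\end{equation}
This is trivial for $s=0$. For $s\ge1$, let $t=\lceil s/K_2\rceil-1$ be
the number of mirrors in the cut beyond the first, so that
$0\le t\le s/K_2$. The three terms defining $u$ in~\eqref{Eqn:Rho} give,
in order,
\[
    s\le K_1K_2,\qquad 6tp\le1,\qquad sq\le\frac{1-p}{3}.
\]
Since $t$ is a nonnegative integer, $(1+5t)p\le\max\{p,6tp\}\le1$, that
is, $tp\le(1-p)/5$. Hence~\eqref{Eqn:Cut1} gives
\[
    R_1\ge s\bigl((1-p)-tp-sq\bigr)
    \ge s(1-p)\Bigl(1-\frac15-\frac13\Bigr),
\]
which is~\eqref{Eqn:Claim}. As $s\ge u/6-1$, we conclude that
\[
    R_1\ge\frac7{90}\,\rho_1-\frac7{15}\ge\frac{\rho_1}{13}-\frac12.
\]

\subsection{Rate $R_2$}

Take $s=\lfloor\rho_2/4\rfloor$. Then $s\le K_2$ and $sq\le1/2$,
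so~\eqref{Eqn:Cut2} gives
\[
    R_2\ge\frac s2\ge\frac{\rho_2}{8}-\frac12.
\]
This proves~\eqref{Eqn:Lower}. \hfill\IEEEQED

\end{document}
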